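# When Rewards Authenticate States: The Limits of State Poisoning Attacks in Episodic Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker who manipulates rewards and actions can steer every order-optimal reinforcement learning (RL) algorithm to a target policy at cost $\tilde O(\sqrt T)$. This paper studies the remaining link between learner and environment, the observed *state*, and finds that it can be defended. We give an order-optimal learner whose regret on every observable MDP is $\tilde O(\sqrt T+C)$, where $C$ is the unknown number of falsified states. The attacker may know the MDP and react to the learner's actions. We also find exactly where the defense ends. With $S$ states, $A$ actions, $q$ reward values, horizon $H$ and a fully supported initial distribution, almost every MDP is immune in this sense if and only if
$$S\le 1+A(q-1)\frac{(qA)^{H-1}-1}{qA-1}.$$
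With one more state, there is an open set of MDPs on which every order-optimal learner is forced to a suboptimal policy at cost $\tilde O(\sqrt T)$. For an arbitrary MDP, we characterize the policies that can be forced, up to ties.

## 1 Introduction

An RL agent that flies a drone or runs a web service exchanges three signals with its environment. It sends actions, and it receives rewards and states. Each signal can be falsified in transit. States are especially exposed, since they often come from remote sensors. A designer therefore needs to know which links must be secured and which can be protected by the learning algorithm itself.

Rangi et al. [2022a] placed a *man in the middle* (MITM) on the first two links. With bounded rewards, they gave an MDP on which neither link alone suffices for an attacker who leaves target actions untouched. They also showed that the two links together defeat every order-optimal learner at cost $\tilde O(\sqrt T)$. Such a learner rarely explores, and the attacker needs to pay only when it does.

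We consider an MITM on the third link, with trusted rewards and actions.¹ The same reasoning seems to apply: the attacker waits for an exploratory action, then misreports the following states so that the action looks useless. However, a state must be reported *before* the learner reveals that it will explore from there. From then on, the learner can ignore the reports and read only the rewards. The outcome depends on whether a false state can imitate a true one under every sequence of actions.

| Manipulated signal | MDPs | Result |
|---|---|---|
| Reward and action | Positive mean rewards | Target forced at cost $\tilde O(\sqrt T)$ [Rangi et al., 2022a] |
| Action | Target action nowhere the worst | Target forced at cost $\tilde O(\sqrt T)$ [Liu and Lai, 2021] |
| Reward and transition | All | Regret $\tilde O(\sqrt T+C^2)$ [Chen et al., 2021] |
| State | Observable | Regret $\tilde O(\sqrt T+C)$ (Theorem 1) |
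| State | Almost all, up to the threshold | Regret $\tilde O(\sqrt T+C)$ (Theorem 4) |
| State | An open set, above the threshold | Target forced at cost $\tilde O(\sqrt T)$ (Theorem 4) |

*Table 1: Order-optimal learners against attackers who see the learner's choices.*

¹ A comment in the arXiv source of Rangi et al. [2022a] raises this question and anticipates an analogy with action manipulation.

### 1.1 Summary of Contributions

Our main result is the exact threshold in the abstract (Theorem 4). Episodes of length about $\log_{qA}S$ make almost every MDP immune to state poisoning, and shorter episodes do not. For example, with binary rewards, four actions and $H=8$, almost every MDP with $1{,}198{,}373$ states is immune. This fails with $1{,}198{,}374$ states. We obtain the threshold for every initial distribution.

The threshold rests on a criterion for arbitrary MDPs (Theorem 3). We call a policy *sustainable* if the attacker can imitate an MDP in which it is optimal, without lying while it is followed. A strictly sustainable policy can be forced on every order-optimal learner. Conversely, a single order-optimal learner plays sustainable policies in all but $\tilde O(\sqrt T+C)$ episodes. This converse places no restriction on when the attacker may lie.

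For MDPs that satisfy a rank condition, we give an efficient learner with an explicit bound (Theorem 1). To our knowledge, it is the first order-optimal RL algorithm whose regret is additive and linear in the unknown number of falsified states. Its constants depend on the MDP, and this is unavoidable. Uniformly over well-conditioned MDPs, the best guarantee for an order-optimal learner has $T^{3/4}$ in place of $\sqrt T$ (Theorem 2).

## 2 Problem Formulation

We use the stationary episodic model of Rangi et al. [2022a]. Fix a state set $\mathcal S$ of size $S\ge2$, an action set $\mathcal A$ of size $A\ge2$, a set $\mathcal R\subset[0,1]$ of $q\ge2$ reward values, a horizon $H\ge2$, and a known initial distribution $\rho$.

An MDP $M=(\nu,P)$ consists of reward laws $\nu(\cdot|s,a)$, with means $\mu(s,a)$, and transition laws $P(\cdot|s,a)$. The reward and the next state are independent given $(s,a)$. We write $P_a$ for the transition matrix of action $a$. The set $\mathcal M$ of all MDPs is a product of simplices, and "almost every" refers to Lebesgue measure on it.

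A policy $\pi$ consists of maps $\pi_h:\mathcal S\to\mathcal A$ for $h\le H$. Its expected return from $\rho$ is $V^\pi_M$, and its gap is $\Delta_M(\pi)=V^*_M-V_M^\pi$. Let $\Delta_{\min}$ be the smallest positive gap, or $\infty$ if there is none. The optimal value functions at step $h$ are $V_h^*$ and $Q_h^*$.

**The attack.** At step $h$ the true state is $s_h$ and the attacker reports $s_h^o\in\mathcal S$. The learner sees the report, chooses $a_h$, and receives the true reward $r_h\sim\nu(\cdot|s_h,a_h)$. A *reporting rule* $\sigma$ is a probability distribution over the finitely many maps from histories $(s_1,a_1,r_1,\dots,s_h)$ to reports.

Before each episode $t\le T$, the attacker chooses a rule $\sigma_t$. It knows $M$, the learning algorithm and the whole past. Only the learner's fresh coins for episode $t$ are hidden. The *cost* $C$ is the total number of steps with $s^o_h\ne s_h$. We write $c(\sigma,\pi)$ for the probability that an episode contains a false report when the learner applies $\pi$ to the reports.

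**The objectives.** Let $J_t$ be the expected true return of episode $t$ given the past, $\sigma_t$ and the learner's coins. The regret is
$$\mathrm{Reg}=\sum_{t=1}^T\big(V_M^*-J_t\big).$$
A learner is an *$R$-learner* if, without attack, $\mathbb E\,\mathrm{Reg}\le R$ on every $M\in\mathcal M$. It is *order-optimal* if $R=\tilde O(\sqrt T)$, where $\tilde O$ hides powers of $\log T$. In statements about a fixed MDP, constants may depend on that MDP.

- $M$ is **immune** if some order-optimal learner has $\mathbb E\,\mathrm{Reg}=\tilde O(\sqrt T+\mathbb E C)$ on $M$ under every attack.
- $M$ is **vulnerable** if there are a suboptimal policy $\pi^+$ and an attack such that every $R$-learner departs from $\pi^+$ in $O(R)$ episodes and has regret $\Omega(T)$, at cost $O(R)$. All three bounds are in expectation.

The two properties exclude each other. Our learners know neither $M$ nor $C$.

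They use a base algorithm $\mathcal B$ that proposes one policy per episode as a function of its data. Without attack, its proposals must satisfy $\sum_t\Delta_M(\pi_t)\le R_0$ with probability $1-O(1/T)$ on every $M$. We may take $R_0=\tilde O(\sqrt{SAH^3T})$ by Zhang et al. [2024, Theorem 1]. That theorem measures gaps at the realized initial states, and Azuma's inequality gives the form above.

**Audits.** An *audit* is an episode in which the learner picks all actions uniformly at random. Let $U_M$ be the law of an audit's trajectory in $M$. Let $U_\sigma$ be the law of its observed trajectory $(s_h^o,a_h,r_h)_{h\le H}$ in $M$ under $\sigma$. Both $U_\sigma$ and $c(\sigma,\pi)$ are linear in $\sigma$.

Our learners group episodes into *blocks*. Given a parameter $m$, each episode of a block of length $\ell\ge m$ is an audit with probability $m/\ell$, decided by a fresh coin. The block's estimate of an event $E$ is
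$$\hat U(E)=\tfrac1m\,\#\{\text{audits in the block whose observed trajectory lies in }E\}.$$

## 3 Attacks in Observable Setting

In this section $\rho_{\min}=\min_s\rho(s)>0$. Put $G_{a,r}=\operatorname{diag}(\nu(r|\cdot,a))P_a$. For $u=(a_1,r_1,\dots,a_k,r_k)$, put $G_u=G_{a_1,r_1}\cdots G_{a_k,r_k}$.

Let $\Phi_k$ be the $S\times(Aq)^k$ matrix with columns $A^{-k}G_u\mathbf 1$. Its row $s$ is the law of the next $k$ actions and rewards from state $s$ under uniform play. We call $M$ **$k$-observable** if these rows are linearly independent, that is, if
$$\alpha(\Phi_k):=\min_{\|v\|_2=1}\|v\Phi_k\|_2>0.$$

**Remark 1.** If one action $a$ has a nonsingular transition matrix and distinct mean rewards across states, then $M$ is $(S-1)$-observable. Indeed, the column spaces $W_j$ of $\Phi_j$ increase from $W_0=\operatorname{span}(\mathbf 1)$ and satisfy $W_{j+1}=\sum_{a',r}G_{a',r}W_j$. Hence $W=W_{S-1}$ is invariant under $P_a$ and under $\operatorname{diag}(\mu(\cdot,a))P_a$. Since $P_aW=W$, it contains all entrywise powers of $\mu(\cdot,a)$, and these span $\mathbb R^{\mathcal S}$.

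### 3.1 Insufficiency of State Manipulation

Fix $1\le k\le H-1$. From each audit, our first learner keeps only the *record* $(s_1^o,a_1,r_1,\dots,a_{k+1},r_{k+1})$. There are $n=S(Aq)^{k+1}$ possible records. It computes
$$
\begin{aligned}
\hat\mu(s,a)&=\tfrac{A}{\rho(s)}\textstyle\sum_r r\,\hat U(s_1^o=s,\ a_1=a,\ r_1=r),\\
\hat\Phi(s,u)&=\tfrac1{\rho(s)}\hat U\big(s_1^o=s,\ (a_1,r_1,\dots,a_k,r_k)=u\big),\\
\hat\Psi_{s,a}(u)&=\tfrac A{\rho(s)}\hat U\big(s_1^o=s,\ a_1=a,\ (a_2,r_2,\dots,a_{k+1},r_{k+1})=u\big).
\end{aligned}\tag{1}
$$
With $U_M$ in place of $\hat U$, these equal $\mu$, $\Phi_k$ and $P(\cdot|s,a)\Phi_k$. The fitted model $\hat M$ has mean rewards $\hat\mu$, clipped to $[0,1]$, and transitions
$$\hat P(\cdot|s,a)\in\arg\min_{p}\|p\hat\Phi-\hat\Psi_{s,a}\|_1,\tag{2}$$
where $p$ ranges over probability vectors. Set
$$\hat\alpha=\min\{1,\alpha(\hat\Phi)\},\qquad \tau=\sqrt{3(n+2\ln T)/m},\qquad \kappa=12AH^2\sqrt S/\rho_{\min}.$$

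**Algorithm 1: Learning with secret audits**

1. Split the episodes into consecutive blocks $j=0,1,\dots$ of length $2^jm$. Block $0$ consists of audits.
2. After each block, compute $\hat M$ and $\hat\alpha$ from that block alone.
3. In each non-audit episode:
   - If $\mathcal B$ is still active, take its proposal $\pi$ and charge it $(\Delta_{\hat M}(\pi)-\kappa\tau/\hat\alpha)_+$, or $0$ if $\hat\alpha=0$. If its total charge would exceed $R_0$, dismiss it permanently.
   - If $\mathcal B$ remains active, play $\pi$ and give it the observed trajectory. Otherwise play an optimal policy of $\hat M$.

**Theorem 1.** *Suppose $\tau\le1$. Each of the following holds for Algorithm 1 with probability $1-O(1/T)$.*

1. *Without attack, on every $M\in\mathcal M$, $\mathrm{Reg}\le R_0+O(Hm\log T)$.*
2. *Suppose $\alpha=\alpha(\Phi_k)>0$, and let $\varepsilon=4\kappa\tau/\alpha$. Under any attack,*
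$$\mathrm{Reg}\le 2R_0+O\Big(Hm\log T+\frac\kappa\alpha\,(C+\log T)\Big)+\varepsilon T\,\mathbf 1\{\Delta_{\min}<2\varepsilon\}.$$

*The implied constants are absolute.*

Take $m=\lceil\sqrt T\rceil$. The learner is then order-optimal, and the last term vanishes once $T$ exceeds a polynomial in $n$, $\kappa$, $1/\alpha$ and $1/\Delta_{\min}$. So every $k$-observable MDP is immune. Apart from $\mathcal B$, the computation per episode is polynomial in $n$ and $H$.

The dependence on $C$ cannot be improved in general. If every strategy that ignores the states is suboptimal, then reporting a fixed state for $C/H$ episodes causes regret $\Omega(C)$.

### 3.2 Efficient Attack When the Gap Is Small

With no assumption on $\Delta_{\min}$, Theorem 1 gives $\tilde O(R_0+m+T/\sqrt m+C)$ for fixed sizes and fixed $\alpha$. The following theorem shows that this trade-off is the right one.

**Theorem 2.** *Let $S=4$, $A=3$, $H=2$, $\mathcal R=\{0,1\}$, and let $\rho$ be uniform. There is an absolute constant $\alpha_0>0$ with the following property. For $1\le R\le T^{2/3}/256$, there are an MDP with $\alpha(\Phi_1)\ge\alpha_0$ and an attack with $\mathbb EC\le32R$ under which every $R$-learner has $\mathbb E\,\mathrm{Reg}=\Omega(T/\sqrt R)$.*

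In the construction, only a clearly bad action can expose the false reports, and an $R$-learner can afford that action only $O(R)$ times. For order-optimal learners, the uniform bound $\tilde O(T^{3/4}+C)$ of Theorem 1 therefore has the best exponent.

## 4 State Poisoning in General Settings

We now allow any $\rho$ and any $M\in\mathcal M$.

### 4.1 Target Policies That Can Be Forced

A rule $\sigma$ *simulates* $M'\in\mathcal M$ if $U_\sigma=U_{M'}$. Under any strategy of the learner, an observed trajectory $y$ has probability $A^HU_\sigma(y)$ times the product of the learner's action probabilities. A simulating rule therefore makes $M$ look exactly like $M'$ to every learner.

**Definition 1.** A policy $\pi$ is **sustainable** in $M$ if there are $\sigma$ and $M'$ such that
$$U_\sigma=U_{M'},\qquad c(\sigma,\pi)=0,\qquad \Delta_{M'}(\pi)=0.$$
It is **strictly sustainable** if, in addition, $\pi_h(s)$ is the only optimal action of $M'$ at every pair $(h,s)$ that $\pi$ visits with positive probability.

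Our second learner puts each proposed policy on probation. It uses $\tau=1/\ln T$ and $m=\lceil3\tau^{-2}\ln(T^2(SAq)^H)\rceil$. The norm $\|\cdot\|_\infty$ is the maximum over single trajectories.

**Algorithm 2: Learning with probation**

1. In round $0$, the base algorithm $\mathcal B$ proposes the policies. It is paused during audits.
2. Each later round opens with a block of $m$ audits and fits $\hat M\in\arg\min_{M'\in\mathcal M}\|\hat U-U_{M'}\|_\infty$. One optimal policy of $\hat M$ is proposed for the rest of the round.
3. Within a round, the episodes with the same proposal $\pi$ form successive blocks of lengths $\ell_0,2\ell_0,4\ell_0,\dots$. Here $\ell_0=2m+\lceil R_0/\tau\rceil$ in round $0$, and $\ell_0=2m$ afterwards. Non-audit episodes play $\pi$.
4. A completed block of $\pi$ *passes* if some $M'\in\mathcal M$ satisfies $\|\hat U-U_{M'}\|_\infty\le3\tau$ and $\Delta_{M'}(\pi)\le\tau$. Otherwise a new round starts.

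**Theorem 3.** *The following hold for every $M\in\mathcal M$.*

1. *Let $\pi^+$ be strictly sustainable. Then one attack makes every $R$-learner follow $\pi^+$ in all but $O(R)$ episodes, at cost $O(R)$ and with regret at least $T\Delta_M(\pi^+)$, all in expectation.*
2. *Algorithm 2 is order-optimal. Under any attack, with probability $1-O(1/T)$, it plays a sustainable policy in all but $\tilde O(\sqrt T+C)$ episodes.*

*Hence $M$ is vulnerable if some suboptimal policy is strictly sustainable, and immune if no suboptimal policy is sustainable.*

The theorem leaves undecided only the policies that are sustainable through a tie. We make no claim that Algorithm 2 is computationally efficient.

**Corollary 1.** *$M$ is immune in each of the following cases.*

1. *$M$ is $k$-observable, and every policy visits every state with positive probability at some step $h\le H-k$.*
2. *The transitions of $M$ are deterministic.*

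### 4.2 The Exact Threshold for Immunity

Define $N_0=1$ and $N_k=1+A(qN_{k-1}-1)$, so that
$$N_k=1+A(q-1)\frac{(qA)^k-1}{qA-1}.$$

**Theorem 4.** *Let $k=H-1$ if $\rho$ has full support, and $k=H-2$ otherwise. Assume $k\ge1$.*

1. *If $S\le N_k$, almost every $M\in\mathcal M$ is immune. Algorithm 2 attains the bound on all of these MDPs.*
2. *If $S>N_k$, a nonempty open subset of $\mathcal M$ consists of vulnerable MDPs.*

The number $N_k$ counts the independent statistics that $k$ rewards provide, including the constant one. With at most $N_k$ states, these statistics generically distinguish all mixtures of states.

With more states, one state $z$ can lie inside the convex hull of the others. After a departure from the target policy, the attacker reports a suitable mixture of states as $z$. This withholds information that the learner could have used, so the departure looks unprofitable. The main work is to keep the reports exactly Markov for the rest of the episode, on an open set of MDPs, with only $N_k+1$ states.

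**Remark 2.** Let $k$ be the least integer with $N_k\ge S$. The proof shows that almost every MDP is $k$-observable. Since $(qA)^{k-1}\le2N_{k-1}<2S$, we have $n\le2(SAq)^2$. So when $\rho$ has full support, Algorithm 1 attains part 1 in polynomial time.

## 5 Additional Related Work

Criteria for attackability by *reward* poisoning are known for linear bandits [Wang et al., 2022], combinatorial bandits [Balasubramanian et al., 2024] and linear MDPs [Aguilar Escamilla et al., 2026]. Like Definition 1, they ask for a false model that agrees with the truth along the target. The idea also underlies self-confirming equilibrium [Fudenberg and Levine, 1993]. For states there is a further constraint, since the false model must be produced from a hidden true trajectory whose rewards cannot be altered. Punishing a deviation by withholding information appears in sequential persuasion [Gan et al., 2022].

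Wei et al. [2022] obtain regret $\tilde O(\sqrt T+C)$ under a different measure of corruption. It charges each episode for the largest perturbation over all state-action pairs, visited or not, so a standing threat such as the attack in Theorem 3 would cost $\Theta(T)$. The bound $\tilde O(\sqrt T+C^2)$ of Chen et al. [2021] is vacuous at $C=\sqrt T$. Our randomized exploration and doubling blocks follow Lykouris et al. [2018] and Gupta et al. [2019]. Rangi et al. [2022b] defend bandits with a verification oracle, which our learners do not need.

Training-time state poisoning was demonstrated by Behzadan and Munir [2017] and Sun et al. [2021]. Maity and Mitra [2026] bound the estimation error of Q-learning under corrupted states and rewards. Franzmeyer et al. [2024] study undetectable state attacks at test time, where the victim is already trained and has no trusted reward. Private randomization is used to detect sensor attacks in dynamic watermarking [Satchidanandan and Kumar, 2017]. Rani and Franceschetti [2026] detect MITM attacks when the learner is better informed than the attacker.

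Our rank condition and the estimator (2) follow spectral methods for hidden Markov models [Hsu et al., 2012] and multi-step revealing POMDPs [Liu et al., 2022]. Remark 1 parallels a condition of Alexandrovich et al. [2016]. Huang et al. [2014] and Sharan et al. [2017] showed that generic hidden Markov models are identifiable from logarithmic windows. Step 2 in the proof of Theorem 4 is a version of that fact with actions.

## 6 Conclusion

Order-optimality makes a learner vulnerable when the attacker controls rewards and actions. It need not do so when the attacker controls states. Trusted rewards and secret audits protect almost every MDP exactly when $S\le N_k$, and sustainability describes what an attacker can achieve otherwise.

Two questions remain. We have not determined the attack cost for policies that are sustainable only through a tie. The threshold also uses stationarity, because early steps certify the transitions used in late steps. The loss that an attacker can cause in generic step-dependent MDPs is open.

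# Supplementary Material

## A Concentration Lemmas

In both algorithms, the block of an episode and the length of that block are determined before the episode's audit coin is tossed. For a completed block, let $\bar\sigma$ be the average of its rules $\sigma_t$. This is again a reporting rule.

**Lemma 1.** *Let $\mathcal E$ be a family of trajectory events and let $\tau\le1$. With probability at least $1-5T|\mathcal E|e^{-m\tau^2/3}$, all of the following hold.*

1. *Every block contains at most $2m$ audits.*
2. *Every completed block satisfies $|\hat U(E)-U_{\bar\sigma}(E)|\le\tau$ for all $E\in\mathcal E$.*
3. *Every completed block with no false report satisfies $|\hat U(E)-U_M(E)|\le\tau$ for all $E\in\mathcal E$.*

*Proof.* Freedman's inequality [Freedman, 1975] states that a martingale with increments at most $1$ and total conditional variance at most $m$ exceeds $x$ with probability at most $\exp(-x^2/(2m+2x/3))$. For $x=\tau m$, this is at most $e^{-m\tau^2/3}$.

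Fix $E$ and the block that starts at a given episode. Condition on the past and on $\sigma_t$. The increments
$$\mathbf 1\{t\text{ is an audit with observed trajectory in }E\}-(m/\ell)\,U_{\sigma_t}(E)$$
have mean zero and variance at most $m/\ell$. Over a completed block they sum to $m(\hat U(E)-U_{\bar\sigma}(E))$. This gives claim 2.

The true trajectory of an audit has law $U_M$ under every rule, so the same argument applied to true trajectories gives claim 3. Applied to the audit indicators with $x=m$, it gives claim 1. A union bound completes the proof. ∎

**Lemma 2.** *Let $p_t$ be the conditional probability that episode $t$ contains a false report, with respect to a filtration that includes all earlier episodes. With probability at least $1-1/T$, we have $\sum_tp_t\le2C+2\ln T$.*

*Proof.* Let $I_t$ indicate a false report in episode $t$. Then $\exp\sum_t((1-e^{-1})p_t-I_t)$ is a supermartingale, and $\sum_tI_t\le C$. Apply Markov's inequality. ∎

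We also use two elementary facts. First, coupling an attacked episode with a clean one shows that an episode which plays $\pi_t$ satisfies
$$V_M^*-J_t\le\Delta_M(\pi_t)+H\,c(\sigma_t,\pi_t).\tag{3}$$
Second, by telescoping, the expected regret equals the expected sum of the *action gaps* $V_h^*(s_h)-Q_h^*(s_h,a_h)\ge0$ along the true trajectories.

## B Proof of Theorem 1

Apply Lemma 1 to the $2^n$ sets of records. It fails with probability at most $5/T$, and we work on the event that it holds. The audits contribute $O(Hm\log T)$ to the regret.

**Accuracy of the model.** Let $c_j$ be the average, over a completed block $j$, of the probability that $\sigma_t$ falsifies the first state. The actions of an audit ignore the reports, so its record is correct whenever its first report is. Hence $|U_{\bar\sigma}(E)-U_M(E)|\le c_j$ for every set $E$ of records. As measures on records,
$$\|\hat U-U_M\|_1\le2(\tau+c_j).$$
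For each array in (1), the sum of the absolute errors is therefore at most
$$\eta=2A(\tau+c_j)/\rho_{\min}.$$
The rows of $\Phi_k$ are probability vectors, so $\alpha\le1$. It follows that $|\hat\alpha-\alpha|\le\eta$.

Suppose $\hat\alpha>0$. The true row $p=P(\cdot|s,a)$ has objective value at most $2\eta$ in (2). The minimizer $\hat p$ thus satisfies $\|(\hat p-p)\hat\Phi\|_1\le4\eta$, which gives $\|\hat p-p\|_1\le4\sqrt S\eta/\hat\alpha$. Backward induction gives, for every $\pi$,
$$|V^\pi_{\hat M}-V_M^\pi|\le\sum_{h=1}^H\big(\eta+4(H-h)\sqrt S\,\eta/\hat\alpha\big)\le3H^2\sqrt S\,\eta/\hat\alpha.$$
Consequently,
$$|\Delta_{\hat M}(\pi)-\Delta_M(\pi)|\le\kappa(\tau+c_j)/\hat\alpha.\tag{4}$$

**Part 1.** Without attack, $c_j=0$. By (4), each charge is at most the true gap of the proposal. This also holds when $\hat\alpha=0$, since the charge is then zero.

The base algorithm sees an initial segment of an ordinary run on $M$. With probability $1-O(1/T)$, the gaps of its proposals sum to at most $R_0$. It is then never dismissed, and part 1 follows.

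**Part 2.** Consider a non-audit episode $t$ in block $j+1$. Let $e_t$ be the charge if $\mathcal B$ remains active, and $0$ otherwise. Then $\sum_te_t\le R_0$. We claim that
$$\Delta_M(\pi_t)\le e_t+4\kappa(\tau+c_j)/\alpha=e_t+\varepsilon+4\kappa c_j/\alpha.\tag{5}$$
If $\eta\le\alpha/2$, then $\hat\alpha\ge\alpha/2$, and (5) follows from (4) and $\Delta_{\hat M}(\pi_t)\le e_t+\kappa\tau/\hat\alpha$. If $\eta>\alpha/2$, then $4\kappa(\tau+c_j)/\alpha=24H^2\sqrt S\eta/\alpha>H$, so (5) is trivial.

When $\Delta_{\min}\ge2\varepsilon$, either $\Delta_M(\pi_t)=0$ or $\varepsilon\le\Delta_M(\pi_t)/2$. So in all cases,
$$\Delta_M(\pi_t)\le2e_t+8\kappa c_j/\alpha+\varepsilon\mathbf 1\{\Delta_{\min}<2\varepsilon\}.\tag{6}$$

Let $p_t$ be the probability of a false report in episode $t$ given the past, $\sigma_t$ and the audit coin. The first report does not depend on that coin, so $\sum_j2^jm\,c_j\le\sum_tp_t$. In non-audit episodes, $p_t=c(\sigma_t,\pi_t)$.

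Block $j+1$ is twice as long as block $j$. By (3) and (6), the non-audit episodes therefore contribute at most
$$2R_0+(16\kappa/\alpha+H)\sum_tp_t+\varepsilon T\mathbf 1\{\Delta_{\min}<2\varepsilon\}.$$
Lemma 2 completes the proof. ∎

## C Proof of Theorem 2

Let $\theta=1/(4\sqrt R)$. All transitions of $M$ are uniform, and the mean rewards are as follows.

| Action | $x$ | $y_1$ | $y_2$ | $z$ |
|---|---|---|---|---|
| $a$ | $3/4$ | $3/4$ | $1/4$ | $1/2$ |
| $b$ | $3/4+\theta/16$ | $1/4$ | $3/4$ | $1/2$ |
| $d$ | $1/8$ | $1/8$ | $1/8$ | $1/4$ |

These three rows and $\mathbf 1$ are linearly independent for every $\theta\in[0,1]$. By compactness, $\alpha(\Phi_1)\ge\alpha_0$ for an absolute constant $\alpha_0>0$.

The rule $\sigma$ is truthful with one exception. If $(s_1,a_1)=(x,b)$ and $s_2\in\{y_1,y_2\}$, it reports $z$ with probability $\theta$. Let $M'$ equal $M$ except that
$$P'(\cdot|x,b)=\tfrac14\,(1,\ 1-\theta,\ 1-\theta,\ 1+2\theta).$$
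This lowers the continuation value of $(x,b)$ by $\theta/8$. So at step $1$ in state $x$, action $b$ has gap $\theta/16$ in $M'$, while every other action has gap at least $\theta/16$ in $M$.

The observations under $\sigma$ have the same conditional laws as in $M'$, except when $(x,b)$ is followed by report $z$ and action $d$. The reward then has mean $p=\frac{1+\theta}{4(1+2\theta)}\in[\frac16,\frac14]$ rather than $\frac14$, and
$$\mathrm{KL}(\tfrac14\,\|\,p)\le\frac{(1/4-p)^2}{p(1-p)}\le\frac{\theta^2}2.$$
In $M'$, action $d$ has gap $1/4$ at $z$, so an $R$-learner plays it there at most $4R$ times in expectation. By the chain rule, the divergence of the whole run in $M'$ from the attacked run is at most $2R\theta^2=1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

Let $Z$ count the episodes that begin with $(x,b)$, and put $L=64R/\theta=256R^{3/2}\le T/16$. In $M'$ we have $\mathbb EZ\le16R/\theta$, so $\Pr(Z\le L)\ge3/4$. Under $\sigma$, therefore, $\Pr(Z\le L)\ge1/2$.

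The attack applies $\sigma$ only until $\lfloor L\rfloor$ such episodes have occurred. This leaves $\Pr(Z\le L)$ unchanged and gives $\mathbb EC\le L\theta/2=32R$.

The hypotheses imply $T\ge4096$. By Chebyshev's inequality, at least $T/8$ episodes begin in $x$ with probability at least $3/4$. So with probability at least $1/4$, at least $T/16$ episodes begin in $x$ with an action other than $b$. Summing action gaps gives $\mathbb E\,\mathrm{Reg}\ge\theta T/1024$. ∎

## D Proofs of Theorem 3 and Corollary 1

### D.1 Forcing a strictly sustainable policy

Let $\sigma$ and $M'$ be as in Definition 1, and use $\sigma$ in every episode. The learner's observations are then distributed as in $M'$.

Let $\omega>0$ be the smallest action gap in $M'$ of a non-target action at a pair $(h,s)$ visited by $\pi^+$. The first departure from $\pi^+$ in an episode occurs at such a pair. Hence the expected number of episodes with a departure is at most $R/\omega$.

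A joint trajectory of states, reports, actions and rewards that contains no departure is at most as likely under the learner as under $\pi^+$. Since $c(\sigma,\pi^+)=0$, an episode with no departure almost surely has no false report. Thus $\mathbb EC\le HR/\omega$.

Finally, the observed rewards are the true ones. So each episode has expected return at most $V^*_{M'}=V_{M'}^{\pi^+}=V_M^{\pi^+}$. ∎

### D.2 Analysis of Algorithm 2

Apply Lemma 1 to the $(SAq)^H$ single trajectories. It fails with probability at most $5/T$, and we work on the event that it holds. Let $K\le A^{SH}$ be the number of distinct policies that $\mathcal B$ proposes.

**Without attack.** A completed block of $\pi$ in round $0$ has at least $R_0/\tau$ non-audit episodes. On the event that $\mathcal B$ meets its bound, this forces $\Delta_M(\pi)\le\tau$. The block then passes with $M'=M$. So round $0$ never ends, and the regret is at most $R_0+O(HKm\log T)=\tilde O(\sqrt T)$.

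**Number of rounds under attack.** Suppose a round other than round $0$ contains no false report. All its block estimates are within $\tau$ of $U_M$. The fitted law $U_{\hat M}$ is then within $\tau$ of the opening estimate, and hence within $3\tau$ of every later one. Every block passes with $M'=\hat M$, and the round does not end.

So at most $C+1$ rounds follow round $0$, and there are $O((K+C+1)m\log T)$ audits in total.

**Unsustainable proposals.** If $\pi$ is not sustainable, the function
$$(\sigma,M')\mapsto\max\big\{\|U_\sigma-U_{M'}\|_\infty,\ c(\sigma,\pi),\ \Delta_{M'}(\pi)\big\}$$
is continuous and positive on a compact set. There are finitely many policies, so these functions have a common lower bound $\gamma=\gamma(M)>0$. We may assume $4\tau<\gamma$, since the finitely many remaining values of $T$ affect only the constant.

Suppose a block of an unsustainable $\pi$ has length $\ell$ and passes with $M'$. Then $\|U_{\bar\sigma}-U_{M'}\|_\infty\le4\tau<\gamma$ and $\Delta_{M'}(\pi)<\gamma$. Hence $c(\bar\sigma,\pi)\ge\gamma$. By linearity,
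$$\sum_{t\in\text{block}}c(\sigma_t,\pi)\ge\gamma\ell.$$
Every block of $\pi$, except the first in its round, is twice as long as a predecessor that passed. The number of episodes with an unsustainable proposal is therefore at most
$$K\big(2m+\lceil R_0/\tau\rceil\big)+2m(C+1)+\frac2\gamma\sum_tc(\sigma_t,\pi_t),\tag{7}$$
where the sum runs over the episodes that have a proposal $\pi_t$.

Each such episode is audited with probability at most $1/2$. Given the past and $\sigma_t$, it contains a false report with probability at least $c(\sigma_t,\pi_t)/2$. By Lemma 2, the sum in (7) is at most $4C+4\ln T$ with probability at least $1-1/T$.

Since $m=O(\log^3T)$, both (7) and the number of audits are $\tilde O(\sqrt T+C)$. This proves part 2. If every sustainable policy is optimal, (3) gives the same bound on the regret. The failure event adds $O(H)$ to its expectation, so $M$ is immune. ∎

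### D.3 Proof of Corollary 1

Let $\pi$ be sustainable through $\sigma$ and $M'$. By Theorem 3, it suffices to show that $\pi$ is optimal in $M$.

*Case 1.* Fix a state $s$ and a step $h\le H-k$ at which $\pi$ visits it. Consider the strategy that follows $\pi$ for $h-1$ steps and then plays uniformly. Up to and including the $h$-th report, the run is the same as under $\pi$, so that report is true.

Given $s_h^o=s$, the next $k+1$ actions and rewards thus have law $\Phi_{k+1}(s,\cdot)$. Since $\sigma$ simulates $M'$, they also have the corresponding law $\Phi'_{k+1}(s,\cdot)$ of $M'$. Taking marginals gives
$$\nu=\nu',\qquad \Phi_k=\Phi_k',\qquad P_a\Phi_k=P_a'\Phi_k\quad\text{for all }a.$$
Observability yields $M'=M$, so $\pi$ is optimal in $M$.

*Case 2.* Some optimal strategy of $M$ chooses its whole action sequence from the initial state. The first report is true, so this strategy earns $V_M^*$ under $\sigma$, and hence also in $M'$. Therefore $V_M^\pi=V_{M'}^\pi=V^*_{M'}\ge V_M^*$. ∎

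## E Proof of Theorem 4

Choose a basis $\chi_0=1,\chi_1,\dots,\chi_{q-1}$ of the functions on $\mathcal R$, with $\sum_r\chi_j(r)=0$ for $j\ge1$. Put $\phi_{a,j}(s)=\sum_r\nu(r|s,a)\chi_j(r)$. For words $w$ in the letters $(a,j)$, define functions on states by
$$f_\emptyset=\mathbf 1,\qquad f_{(a,j)w}=\phi_{a,j}\cdot(P_af_w),\tag{8}$$
where the product is entrywise. Thus $f_w(s)$ is the expectation of $\prod_i\chi_{j_i}(r_i)$ when the actions of $w$ are played from $s$. Deleting a final letter $(a,0)$ does not change $f_w$.

Let $\mathcal W_k$ be the set of words of length at most $k$ that do not end in a letter $(a,0)$, including the empty word. In every MDP, the functions $f_w$ with $w\in\mathcal W_k$ span the column space of $\Phi_k$. The nonempty words of $\mathcal W_k$ are the words $(a,j)w$ with $w\in\mathcal W_{k-1}$ and $(j,w)\ne(0,\emptyset)$. Hence $|\mathcal W_k|=N_k$.

### Step 1: An observable MDP with $N_k$ states

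Let $I$ be a set of size $N_{k-1}$. Choose a basis $(\psi_w)_{w\in\mathcal W_{k-1}}$ of $\mathbb R^I$ in which $\psi_\emptyset=\mathbf 1$ and every other vector sums to zero.

Take a copy $X_a$ of $\mathcal R\times I$ for each action $a$. Glue the copies at a single point $x=(\min\mathcal R,i_0)$. The resulting set $X$ has $1+A(qN_{k-1}-1)=N_k$ elements.

Define $g_\emptyset=\mathbf 1$. For $(a,j)w\in\mathcal W_k$, define
$$g_{(a,j)w}(r,i)=\chi_j(r)\psi_w(i)\ \text{ on }X_a,\qquad g_{(a,j)w}=0\ \text{ off }X_a.$$
For fixed $a$, these functions form a basis of the zero-sum functions supported on $X_a$. Such a function is determined by its values off $x$, so the $A$ spaces are independent. Hence $(g_w)_{w\in\mathcal W_k}$ is a basis of $\mathbb R^X$.

In state $(r,i)\in X_a$, let action $a$ pay $r$ with certainty. Let every other state-action pair pay a uniform element of $\mathcal R$. Then
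$$\phi_{a,j}=g_{(a,j)}\ \ (j\ge1),\qquad \phi_{a,j}\cdot g_{(a,0)w}=g_{(a,j)w}\ \ (\emptyset\ne w\in\mathcal W_{k-1}).\tag{9}$$

Define a linear map $B_a$ by $B_ag_w=g_{(a,0)w}$ for nonempty $w\in\mathcal W_{k-1}$, and $B_ag_w=0$ for all other $w\in\mathcal W_k$. Let $\bar P$ be the matrix with all entries $1/N_k$. Since $B_a\mathbf 1=0$, the matrix $P_a=\bar P+\epsilon B_a$ is stochastic with positive entries for small $\epsilon>0$. Call the resulting MDP $M_0$.

Induction using (8) and (9) gives $f_w=\epsilon^{|w|-1}g_w$ for nonempty $w\in\mathcal W_k$. So $M_0$ has three properties.

- **(a)** The square matrix $(f_w(s))_{s\in X,\,w\in\mathcal W_k}$ is invertible.
- **(b)** Every $f_w$ with $\emptyset\ne w\in\mathcal W_k$ sums to zero over $X$.
- **(c)** All actions have the same reward law and the same transition law at $x$. For the transitions, note that $(B_ag_w)(x)$ is $\psi_w(i_0)$ or $0$, independently of $a$.

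### Step 2: Proof of part 1

Let $S\le N_k$, and let $\mathcal W$ consist of $S$ shortest words of $\mathcal W_k$. It contains $\emptyset$ and is closed under deleting the first letter. Choose $Y\subseteq X$ of size $S$ such that the restrictions $g_w|_Y$, $w\in\mathcal W$, form a basis of $\mathbb R^Y$. Identify $Y$ with $\mathcal S$, and keep the reward laws of Step 1.

Choose real matrices $P_a$ with
$$P_a\mathbf 1=\mathbf 1,\qquad P_a(g_w|_Y)=g_{(a,0)w}|_Y\quad\text{for nonempty }w\in\mathcal W\cap\mathcal W_{k-1}.$$
Their entries may be negative, but they define a point in the affine hull of $\mathcal M$. At that point, (8) and (9) give $f_w=g_w|_Y$ for all $w\in\mathcal W$.

The polynomial $\det(f_w)_{w\in\mathcal W}$ is therefore not identically zero on the affine hull. So almost every $M\in\mathcal M$ is $k$-observable.

Almost every $M$ also has positive transition probabilities. Every policy then visits every state at step $H-k$, which is step $1$ if $\rho$ has full support and step $2$ otherwise. Corollary 1 proves part 1.

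### Step 3: A state that imitates a mixture of the others

Now let $S>N_k$. Split one state of $X\setminus\{x\}$ into $S-N_k$ copies that behave identically and share its incoming probability equally. Add an absorbing state $z$ in which every action pays a uniform reward. Call this $S$-state MDP $M_1$.

If $\rho$ lacks full support, label the states so that $\rho(x)=0$. In both cases, $x$ can occur only at steps $h\ge H-k$.

Let $\beta$ be the uniform distribution on $X$, with the mass of the split state shared equally. Put $\lambda=\beta-\delta_z$. By (b), $\lambda f_w=0$ for all $w\in\mathcal W_k$. Writing $|u|$ for the number of action-reward pairs in $u$, this says
$$\lambda G_u\mathbf 1=0\qquad(0\le|u|\le k).\tag{10}$$
Off $z$, the vector $\lambda G_u$ equals $\beta G_u$. For $|u|\le k$, the latter has total mass $q^{-|u|}>0$. All transitions among states other than $z$ have positive probability, so
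$$(\lambda G_u)(s)>0\qquad(s\ne z,\ 0\le|u|\le k-1).\tag{11}$$

Both properties extend to a neighborhood of $M_1$. By (a), the equations $\lambda f_w=0$, $w\in\mathcal W_k$, can be solved for $N_k$ coordinates of $\lambda$ with the others held fixed. This defines a smooth function $\lambda(M)$ near $M_1$ that satisfies (10). The finitely many strict inequalities (11) persist by continuity.

Fix an action $b$ and a small $\theta>0$. For $M$ near $M_1$, let $M'$ equal $M$ except for
$$P'(\cdot|x,b)=P(\cdot|x,b)-\theta\lambda(M).$$
We take $\theta$ small enough that, at $M_1$, this row is a positive probability vector and the map $M\mapsto M'$ has invertible derivative. We then shrink the neighborhood so that both properties hold throughout it.

### Step 4: Simulating $M'$

We construct a rule $\sigma$ that always reports either the true state or $z$. It maintains the following invariant in an audit.

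> Given the observations up to the $h$-th report $s^o$, the true state has law $\delta_{s^o}+\xi$. Either $\xi=0$, or $s^o=z$ and $\xi$ is a positive multiple of some $\lambda G_u$ with $|u|+(H-h+1)\le k$.

The first report is truthful, so the invariant holds for $h=1$. Suppose it holds at step $h$ and the learner plays $a$. By (10), $\xi G_{a,r}\mathbf 1=0$. So reward $r$ has probability $p=\nu(r|s^o,a)$, as it does in $M'$.

If $h<H$ and $p>0$, the next true state has conditional law
$$\beta'=P(\cdot|s^o,a)+\xi G_{a,r}/p=P'(\cdot|s^o,a)+\zeta,$$
where
$$\zeta=\begin{cases}\theta\lambda&\text{if }(s^o,a)=(x,b),\\ \xi G_{a,r}/p&\text{otherwise.}\end{cases}$$
By (10) and (11), $\zeta$ has total mass zero and is nonnegative off $z$.

If the next true state is $s'\ne z$, the attacker reports $z$ with probability $\zeta(s')/\beta'(s')\in[0,1]$. In every other case it tells the truth. The report then has law exactly $P'(\cdot|s^o,a)$.

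A report other than $z$ is true. Given the report $z$, the true state has law $\delta_z+\zeta/P'(z|s^o,a)$. It remains to check the length condition. In the first case it reads $H-h\le k$, which holds because $x$ occurs only at steps $h\ge H-k$. In the second case, $|u|$ and $h$ both increase by one. So the invariant is preserved.

Thus $\sigma$ simulates $M'$. It lies only after the learner has played $b$ in state $x$ at a step $h<H$.

### Step 5: A suboptimal policy is strictly sustainable

We first show that, in $M_1$,
$$\lambda V^*_{h+1}>0\qquad(H-k\le h<H).\tag{12}$$
Let $\bar r$ be the average of $\mathcal R$. From $z$, the remaining $H-h$ steps yield $(H-h)\bar r$. By (10), uniform play from $\beta$ yields the same amount.

Acting greedily at the last step yields strictly more. Indeed, every state other than $z$ has positive probability at that step. Among these states is some $(r,i)\in X_a\setminus\{x\}$ with $r\ne\bar r$, where action $a$ has mean $r$ and the others have mean $\bar r$. This proves (12).

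By (c), the actions at $x$ are interchangeable in $M_1$. Backward induction with (12) now shows that $M_1'$ and $M_1$ have the same optimal values at all steps $h\ge H-k$. It also shows that, in $M_1'$, action $b$ has gap $\theta\lambda V^*_{h+1}>0$ at $(h,x)$ for $H-k\le h<H$. Shrink the neighborhood so that $b$ is strictly suboptimal at these pairs in every $M'$.

Within this neighborhood, impose three conditions on $M$.

1. Action $b$ is the only optimal action of $M$ at $(H-1,x)$.
2. All reward and transition probabilities of $M$ are positive.
3. $M'$ has a unique optimal action at every pair $(h,s)$.

Condition 1 is open. By (c), it is met by slightly raising the mean reward of $(x,b)$ in $M_1$, which is possible because that reward is $\min\mathcal R$. Condition 2 is open and dense.

Condition 3 is open and dense among the MDPs that satisfy condition 2. To see this, note that a tie forces $Q_h^\pi(s,a)-Q_h^\pi(s,a')=0$ for some $\pi$, $h$, $s$ and $a\ne a'$. Each such polynomial is nonzero, as one sees by giving $a$ and $a'$ equal transitions and different mean rewards. So the MDPs with no ties form an open dense set. The map $M\mapsto M'$ is a local diffeomorphism, so the preimage of this set is open and dense too.

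The three conditions therefore hold on a nonempty open subset of $\mathcal M$. For $M$ in this set, let $\pi^+$ take the optimal action of $M'$ everywhere.

The policy $\pi^+$ does not play $b$ at $(h,x)$ for $H-k\le h<H$, so $c(\sigma,\pi^+)=0$ by Step 4. By condition 3, it is strictly sustainable. It visits $(H-1,x)$ with positive probability in $M$, by condition 2 if $H>2$ and by full support of $\rho$ if $H=2$. By condition 1, it is suboptimal in $M$. Theorem 3 shows that $M$ is vulnerable, which proves part 2. ∎
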